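\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\DlX}{\Delta_\ell X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The cost of a central limit theorem\\ for multilevel Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the coarse levels do not dominate the cost, the standard multilevel
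Monte Carlo (MLMC) estimator can violate the central limit theorem (CLT).
Hoel and Krumscheid restored the CLT for all square integrable hierarchies
by a mass shift that multiplies the cost by an unbounded factor. We show
that an unbounded factor is necessary for every algorithm, including
adaptive, nonlinear and studentized ones, and that any factor tending to
infinity suffices. We also determine what a bounded factor can achieve.
At $K$ times the standard cost, the smallest worst-case asymptotic
Kolmogorov distance to the normal law equals
\[
\max_{0\le u\le 1/2}\Bigl\{\tfrac12e^{-Ku^2}-\Phi(-u)\Bigr\}
=\frac1{4\pi K}+\cO(K^{-2})
\]
for all $K$ above an absolute constant, whatever the rates. Finally, under
a growth bound on the kurtosis, some algorithm guarantees the CLT at a
bounded factor if and only if the standard estimator already does.
\end{abstract}

\section{Introduction}

The multilevel Monte Carlo (MLMC) method of Heinrich~\cite{Heinrich} and
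Giles~\cite{Giles08} estimates an expectation from many cheap samples and a
few expensive ones; see~\cite{Giles15} for a survey. Its error is commonly
reported through a normal approximation. Hoel and Krumscheid~\cite{HK}
studied when this is justified for level differences that are merely square
integrable. They proved that the standard estimator satisfies the central
limit theorem (CLT) whenever the coarse levels dominate the cost. In the
other cases they either impose a tail condition or shift samples to the fine
levels, which multiplies the cost by an unbounded factor. We ask whether this
loss is due to their construction or to the problem itself. How close to
normal can the error of \emph{any} algorithm be made on a given budget?

\subsection{Main result}

We use the rate conditions of~\cite{HK}, with monotone costs.

\begin{assumption}\label{ass:rates}
The constants $\alpha,\beta,\gamma,c_\alpha>0$ satisfy
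$\min(\beta,\gamma)\le2\alpha$. The numbers $V_\ell\ge0$ satisfy $V_0>0$ and
$V_\ell=\cO(2^{-\beta\ell})$. The numbers $C_\ell=\Theta(2^{\gamma\ell})$ are
positive and nondecreasing.
\end{assumption}

These data are fixed throughout and are known to the algorithm. A
\emph{hierarchy} is a family $H=(X,X_0,X_1,\dots)$ of square integrable random
variables such that, with $X_{-1}=0$ and $\DlX=X_\ell-X_{\ell-1}$,
\begin{equation}\label{eq:hier}
|\bE[X-X_\ell]|\le c_\alpha2^{-\alpha\ell},\qquad
\Var(\DlX)=V_\ell,\qquad \ell\ge0.
\end{equation}
Let $\cH$ be the class of all hierarchies. For a tolerance $\epsilon>0$ put
\[
L=L(\epsilon)=\max\bigl(1,\lceil\alpha^{-1}\log_2(c_\alpha/\epsilon)\rceil\bigr),
\qquad S_k=\sum_{\ell=0}^k\sqrt{V_\ell C_\ell}.
\]
A \emph{linear MLMC estimator} is a sum
$\sum_{\ell=0}^LM_\ell^{-1}\sum_{i=1}^{M_\ell}\DlX^i$ of averages of
independent samples, with deterministic $M_\ell=M_\ell(\epsilon)\ge1$. The
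choice
\begin{equation}\label{eq:alloc}
M_\ell=\max\Bigl(1,\bigl\lceil K\epsilon^{-2}S_L\sqrt{V_\ell/C_\ell}\,\bigr\rceil\Bigr)
\end{equation}
gives variance at most $\epsilon^2/K$ at cost
$K\epsilon^{-2}S_L^2+\cO(C_L)$. For $K=1$ this is the standard, variance
minimizing estimator $\cA_{ML}$. We compare it with a much larger class.

\begin{definition}[Algorithm and overhead]
For each $\epsilon$, an \emph{algorithm} makes a sequence of calls, then stops
and returns a number $\cA=\cA(\epsilon)$. A call at level $\ell\ge0$ costs
$C_\ell$ and reveals an independent copy of $(X_0,\dots,X_\ell)$. The levels,
the decision to stop and the output are Borel functions of the previous
answers and of independent internal randomness. The \emph{overhead} is
\[
K_\cA(\epsilon)=\frac{\sup_{H\in\cH}\bE_H[\text{total cost}]}{\epsilon^{-2}S_L^2}.
\]
\end{definition}

Let $\Phi$ and $\phi$ be the standard normal distribution function and
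density, and write $\dist(Y)=\sup_y|\bP(Y\le y)-\Phi(y)|$.

\begin{definition}[Scale and defect]
A \emph{scale} is a random variable $\sigma=\sigma(\epsilon,H)\in(0,\epsilon]$,
which may depend on the run and on the unknown hierarchy. The \emph{defect} of
$(\cA,\sigma)$ is
\[
\cD(\cA,\sigma)=\sup_{H\in\cH}\ \limsup_{\epsilon\downarrow0}\
\dist\Bigl(\frac{\cA-\bE[X_L]}{\sigma}\Bigr).
\]
We write $d(K)$ for the infimum of $\cD(\cA,\sigma)$ over all scales and all
algorithms with $\limsup_{\epsilon\downarrow0}K_\cA(\epsilon)\le K$.
\end{definition}

Thus $\cD=0$ means that the CLT holds for each fixed hierarchy. No uniformity
in $H$ is required. With the standard deviation as scale, $\cA_{ML}$ has defect
zero if $S_\ell$ is bounded~\cite[Theorem~1.1]{HK}. The mass-shifted estimator
always has defect zero, at a cost of order
$\epsilon^{-2}S_L^2\log(S_L+1)^{1+\xi}$ with $\xi>0$~\cite[Theorem~1.2]{HK}.
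We study the regime in which these two costs differ.

\begin{assumption}\label{ass:div}
$S_\ell\to\infty$ as $\ell\to\infty$, and $C_L=o(\epsilon^{-2}S_L^2)$ as
$\epsilon\downarrow0$.
\end{assumption}

The second condition makes the rounding in~\eqref{eq:alloc} negligible. If
$V_\ell=\Theta(2^{-\beta\ell})$, the assumption holds for $\beta=\gamma$ and for
$\beta<\min(\gamma,2\alpha)$. Define
\begin{equation}\label{eq:delta}
\delta(K)=\max_{0\le u\le1/2}\Bigl\{\tfrac12e^{-Ku^2}-\Phi(-u)\Bigr\}.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:rates} and~\ref{ass:div} hold.
\begin{enumerate}
\item[(i)] For every $K\ge1$,
\[
\frac1{4\pi K}\le\delta(K)\le d(K)\le\frac1{\sqrt{8\pi e}\,K}.
\]
\item[(ii)] There is an absolute constant $K_0$ such that, for all $K\ge K_0$,
the infimum defining $d(K)$ is attained and
\[
d(K)=\delta(K)=\frac1{4\pi K}+\cO(K^{-2}).
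\]
\end{enumerate}
\end{theorem}

The next theorem identifies the budgets that allow an unconditional CLT.

\begin{theorem}[Cost of the CLT]\label{thm:budget}
Let Assumptions~\ref{ass:rates} and~\ref{ass:div} hold.
\begin{enumerate}
\item[(i)] Let $\bar K(\epsilon)>0$ be given. Defect zero can be achieved with
$K_\cA(\epsilon)\le\bar K(\epsilon)$ for all small $\epsilon$ if and only if
$\bar K(\epsilon)\to\infty$. In that case it is achieved by a linear MLMC
estimator, scaled by its standard deviation.
\item[(ii)] If $\liminf_{\epsilon\downarrow0}K_\cA(\epsilon)<\infty$, then no
probability law on $\bR$, normal or otherwise, is the limit law of
$(\cA-\bE[X_L])/\epsilon$ for all $H\in\cH$.
\end{enumerate}
\end{theorem}

So the factor $\log(S_L+1)^{1+\xi}$ can be replaced by any function that tends
to infinity, and no change of method can replace it by a constant.

\begin{remark}
The lower bounds cover weighted and best linear unbiased
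estimators~\cite{GLP,SU}, randomized estimators of finite expected
cost~\cite{RG,Vihola}, adaptive sample sizes and nonlinear estimators. They use
only the first half of Assumption~\ref{ass:div}. The estimators in the upper
bounds use only the differences $\DlX$ with $\ell\le L$.
\end{remark}

\begin{remark}
Our proof gives no numerical value for $K_0$, and we do not know whether
$d(K)=\delta(K)$ for all $K\ge1$. For every $K\ge1$, part~(i) of
Theorem~\ref{thm:main} determines $d(K)$ within a factor $1.53$.
\end{remark}

\subsection{Hierarchies with a kurtosis bound}

In applications one often knows how fast the kurtosis of $\DlX$ grows. Given
numbers $R_\ell\ge1$, let $\cH_R$ consist of the hierarchies with
\[
\bE\bigl[(\DlX-\bE[\DlX])^4\bigr]=\cO(R_\ell V_\ell^2),
\]
where the implied constant may depend on the hierarchy. On such a class, no
algorithm of comparable cost guarantees the CLT unless the standard estimator
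does.

\begin{theorem}\label{thm:kurt}
Under Assumptions~\ref{ass:rates} and~\ref{ass:div}, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\cA_{ML}$, scaled by its standard deviation, satisfies the CLT for
every $H\in\cH_R$.
\item[(b)] Some algorithm with $\limsup_{\epsilon\downarrow0}K_\cA(\epsilon)<\infty$,
with some scale, satisfies the CLT for every $H\in\cH_R$.
\item[(c)] $\displaystyle\lim_{\epsilon\downarrow0}\sum_{\ell=0}^L
\frac{\sqrt{V_\ell C_\ell}}{S_L}
\min\Bigl(1,\frac{\epsilon^2R_\ell C_\ell}{S_L^2}\Bigr)=0$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $V_\ell=\Theta(2^{-\beta\ell})$ and $R_\ell=2^{\omega\ell}$ with
$\omega\ge0$. If $\beta<\min(\gamma,2\alpha)$, level $L$ has weight $\Theta(1)$
in~(c), and $\epsilon^2R_LC_L/S_L^2=\Theta(2^{(\omega+\beta-2\alpha)L})$. Hence
(c) holds exactly when $\omega<2\alpha-\beta$. If $\beta=\gamma$, all weights are
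$\Theta(1/L)$, and (c) holds exactly when $\omega\le2\alpha-\beta$.

For indicator functionals, such as digital options and failure probabilities,
one can take $\omega=\beta$. When $\beta<\gamma$, the rates then guarantee the
CLT if $\beta<\alpha$. At $\beta=\alpha$ they do not guarantee it for any
algorithm of bounded overhead. Our counterexample has the rates of such a
problem, but it need not consist of indicators.
\end{example}

\subsection{The clipped MLMC estimator}\label{sec:clipped}

We now construct the estimator that attains $\delta(K)$. For $K\ge1$, let $u_K$
be the smallest maximizer in~\eqref{eq:delta}, and put
\[
\lambda=e^{(K-1/2)u_K^2},\qquad \eta=K^{-1/6},\qquad
F(t)=\Phi(\lambda t),\qquad f=F',
\]
\[
F_x(t)=\min\bigl(1,(F(t)-xf(t))_+\bigr),\qquad x\in\bR.
\]
Each $F_x$ is a continuous distribution function. Indeed, for $x\ge0$ we have
$F_x=F\,(1-xf/F)_+$, where $f/F$ is decreasing, and $F_{-x}(t)=1-F_x(-t)$.

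\begin{definition}\label{def:T}
Given finitely many real points $x_i$, call $x_i$ \emph{large} if
$|x_i|>\eta$, and let
\[
Y=\sum_{|x_i|\le\eta}x_i,\qquad Q=\sum_{|x_i|\le\eta}x_i^2.
\]
If there is no large point, draw $W$ from the centered normal law with standard
deviation $1/(\lambda(1+Q/2))$. Otherwise choose a large point $x$ uniformly at
random and draw $W$ from $F_x$. Set $T_K=Y+W$.
\end{definition}

The motivation is as follows. If the points form a Poisson process and
$\theta=\bE\sum_ix_i$, then $\bE\prod_i(1+zx_i)=e^{z\theta}$. Formally,
$\prod_i(1-x_i\partial_t)F(t)$ is therefore an unbiased estimator of
$F(t-\theta)$. If it were a distribution function, a draw from it would have an
exactly normal error. The small points shift $F$ and reduce its variance. A
large point turns $F$ into $F-xf$, which has to be clipped to $[0,1]$.

To apply this to MLMC, choose integers $n=n(\epsilon)\to\infty$ with
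$nC_L=o(\epsilon^{-2}S_L^2)$. For each $\ell\le L$, let $\hat m_\ell$ be the
average of $n$ pilot samples of $\DlX$. Then, independently on each level, draw
a Poisson number of new samples $\DlX^i$, with mean
\[
\bar M_\ell=(1+n^{-1/2})K\epsilon^{-2}S_L\sqrt{V_\ell/C_\ell}.
\]
Apply Definition~\ref{def:T} to the points
$(\DlX^i-\hat m_\ell)/(\epsilon\bar M_\ell)$, pooled over all levels. The
\emph{clipped MLMC estimator} is
\[
\cA^*_K=\sum_{\ell=0}^L\hat m_\ell+\epsilon T_K.
\]

\begin{theorem}[Clipped MLMC]\label{thm:clipped}
There is an absolute constant $K_0$ with the following property. Under
Assumptions~\ref{ass:rates} and~\ref{ass:div}, and for $K\ge K_0$, the overhead
of $\cA_K^*$ tends to $K$, and
\[
\sup_{H\in\cH}\dist\Bigl(\frac{\cA_K^*-\bE[X_L]}{\epsilon}\Bigr)
\le\delta(K)+n(\epsilon)^{-1/2}\qquad\text{for every }\epsilon>0.
\]
\end{theorem}

This bound is uniform over $\cH$, whereas the matching lower bound already
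holds for fixed hierarchies. The proof is in Section~\ref{sec:clipproof}.

\subsection{Literature review}

CLTs for MLMC under uniform integrability or higher moment conditions appear
in~\cite{BK,Collier,DL,GLP}. Recent work treats further discretization
schemes~\cite{GGW,LHG}. For the unbiased estimators of Rhee and
Glynn~\cite{RG}, limit theorems are given in~\cite{Vihola,ZBG,ZG}. The work of
Glynn and his coauthors is also the origin of the mass shift in~\cite{HK}. All
these results concern particular estimators. Lower bounds for general
algorithms, such as~\cite{CDMR,Heinrich}, concern the size of the error and not
the shape of its law. To our knowledge, the mass-shifted estimator was the
cheapest one known to satisfy the CLT on all of $\cH$, and no lower bound for
the additional cost of a CLT was known.

Rare events that move a mean without being observed go back to Bahadur and
Savage~\cite{BS}. The pair of alternatives in our lower bound is a multilevel
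version of one used by Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO}. In
those single-level results the bad distribution changes with the sample size,
and every fixed distribution of positive finite variance obeys the CLT. Here the
divergence of $S_\ell$ keeps supplying new levels, so the alternatives for
different tolerances fit into one hierarchy. We assemble them by the diagonal
method familiar from slow convergence theorems~\cite{Devroye}.

Robust mean estimation~\cite{Catoni,DLLO,LV,PZ} gives conservative deviation
bounds under a variance condition, and recentering at a pilot estimate is a
standard device there. Our lower bounds do not exclude conservative confidence
intervals at bounded overhead. They concern the two-sided approximation of the
error law that a CLT asserts.

\section{Theory}

We first prove the lower bounds. We then treat linear estimators and kurtosis
bounds, and finally the clipped estimator.

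\subsection{Lower bounds for arbitrary algorithms}

\begin{lemma}\label{lem:hide}
Suppose that $S_\ell\to\infty$. Let $\mathcal E$ be a sequence of tolerances
tending to zero along which $K_\cA(\epsilon)\le K$. Let the sets
$I(\epsilon)\subset\{0,\dots,L\}$ satisfy
\[
S_L^{-1}\sum_{\ell\in I(\epsilon)}\sqrt{V_\ell C_\ell}\to s
\quad\text{along }\mathcal E.
\]
Fix $y\in\bR$, $u\in(0,1/2]$ and numbers $a_\pm$ with $a_++a_-=e^{-Ku^2}$.
Then there are $H\in\cH$, tolerances $\epsilon_k\downarrow0$ and nonnegative
numbers $u_k\to su$ such that, for each $k$, the error
$E_k=(\cA(\epsilon_k)-\bE[X_{L(\epsilon_k)}])/\epsilon_k$ satisfies
\begin{equation}\label{eq:alt}
\bP_H(E_k\le y-u_k)\ge a_+-\tfrac1k\quad\text{or}\quad
\bP_H(E_k\ge y+u_k)\ge a_--\tfrac1k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_0,\xi_1,\dots$ be uniform signs and $\tau_1,\tau_2,\dots$ standard
exponential variables, all independent. We specify hierarchies by their
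differences and set $X=\sum_\ell\DlX$. This series converges in $L^2$ because
$\sum_\ell\sqrt{V_\ell}<\infty$ and the means will be absolutely summable.

Let $H_0$ have differences $\sqrt{V_\ell}\,\xi_\ell$, and put $j_1=0$ and
$\epsilon_0=c_\alpha$. Suppose that $H_{k-1}$ has been constructed and that its
differences above level $j_k$ are those of $H_0$. Choose
$\epsilon_k\in\mathcal E$ so small that, with $L_k=L(\epsilon_k)$,
\[
\epsilon_k\le\epsilon_{k-1}/(2k),\qquad S_{j_k}\le S_{L_k}/(2k).
\]
We modify the block of levels $J_k=I(\epsilon_k)\cap(j_k,L_k]$.

\emph{Step 1: two alternatives.}
Let $\kappa_k=(u\epsilon_k/S_{L_k})^2$ and $0<\kappa\le\kappa_k$. For
$\ell\in J_k$ put $p_\ell=1-e^{-\kappa C_\ell}$,
$m_\ell=\sqrt{\kappa V_\ell C_\ell}$ and
\begin{equation}\label{eq:block}
\DlX=\mathbf 1_{\{\tau_k\le\kappa C_\ell\}}
\Bigl(\pm\frac{m_\ell}{p_\ell}+b_\ell\xi_\ell\Bigr),
\end{equation}
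with the same sign throughout the block. The mean is $\pm m_\ell$ and the
variance is
\[
V_\ell\,\frac{\kappa C_\ell}{e^{\kappa C_\ell}-1}+p_\ell b_\ell^2.
\]
The first term is at most $V_\ell$, so we can choose $b_\ell\ge0$ to make the
variance equal to $V_\ell$. Keep the other differences of $H_{k-1}$, and call
the results $H^\pm_\kappa$.

We have $\sum_{J_k}m_\ell\le u\epsilon_k$. For $\kappa=\kappa_k$, write this sum
as $u_k\epsilon_k$, so that $u_k\to su$. To check the bias condition at level
$\ell$, let $i$ be the first block index with $L_i>\ell$. If there is none, the
bias is zero. Otherwise,
\begin{equation}\label{eq:bias}
|\bE[X-X_\ell]|\le u\sum_{r\ge i}\epsilon_r\le\epsilon_i
<c_\alpha2^{-\alpha(L_i-1)}\le c_\alpha2^{-\alpha\ell}.
\end{equation}
Hence $H_\kappa^\pm\in\cH$.

\emph{Step 2: coupling.}
Let $H^\circ$ be obtained from $H_{k-1}$ by setting the differences in $J_k$ to
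zero. It need not belong to $\cH$, but we can run the algorithm on it at
tolerance $\epsilon_k$. Let $\Gamma_j$ be the cost of the first $j$ calls, or of
all calls if there are fewer, and let $\Gamma=\lim_j\Gamma_j$.

Run the algorithm on $H_\kappa^\pm$ with the same internal randomness and the
same copies of the differences outside $J_k$. Since the costs are nondecreasing,
a call at level $\ell$ gives the same answer in both runs if its copy of
$\tau_k$ exceeds $\kappa C_\ell$. These copies are independent of the run on
$H^\circ$. Conditionally on that run, the first $j$ calls and their answers
therefore coincide with probability at least $e^{-\kappa\Gamma_j}$. It follows
that
\[
\bE[\Gamma_je^{-\kappa\Gamma_j}]\le K\epsilon_k^{-2}S_{L_k}^2.
\]
Letting $\kappa\downarrow0$ and then $j\to\infty$ gives
$\kappa_k\bE[\Gamma]\le Ku^2$. In particular, the run on $H^\circ$ stops almost
surely, with some output $\cA^\circ$. By Jensen's inequality,
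\[
\bE[e^{-\kappa_k\Gamma}]\ge e^{-Ku^2}=a_++a_-.
\]

\emph{Step 3: choice of the sign.}
Let $\theta^\circ$ be the mean of $X_{L_k}$ under $H^\circ$. At least one of the
inequalities
\[
\bE\bigl[e^{-\kappa_k\Gamma};\,\cA^\circ\le\theta^\circ+y\epsilon_k\bigr]\ge a_+,
\qquad
\bE\bigl[e^{-\kappa_k\Gamma};\,\cA^\circ\ge\theta^\circ+y\epsilon_k\bigr]\ge a_-
\]
holds. Take $H_k=H^+_{\kappa_k}$ if the first holds, and $H_k=H^-_{\kappa_k}$
otherwise. Under $H^\pm_{\kappa_k}$ the mean of $X_{L_k}$ is
$\theta^\circ\pm u_k\epsilon_k$. The coupling thus gives~\eqref{eq:alt} under
$H_k$, even without the terms $1/k$.

\emph{Step 4: one hierarchy for all $k$.}
Choose $j_{k+1}\ge L_k$ with $C_{j_{k+1}}\ge kK\epsilon_k^{-2}S_{L_k}^2$, and
continue the induction. Let $H$ contain all the modified blocks. It belongs to
$\cH$ by~\eqref{eq:bias}, and it agrees with $H_k$ up to level $j_{k+1}$. By
Markov's inequality, the run on $H_k$ at tolerance $\epsilon_k$ calls a higher
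level with probability at most $1/k$. This proves~\eqref{eq:alt}.
\end{proof}

\begin{corollary}\label{cor:lower}
In Lemma~\ref{lem:hide}, take $y=0$ and $a_\pm=\frac12e^{-Ku^2}$. For the
resulting hierarchy and every scale $\sigma$,
\[
\limsup_{\epsilon\downarrow0}\dist\Bigl(\frac{\cA-\bE[X_L]}\sigma\Bigr)
\ge\tfrac12e^{-Ku^2}-\Phi(-su).
\]
In particular, $\cD(\cA,\sigma)\ge\delta(K)$ whenever $S_\ell\to\infty$ and
$\liminf_{\epsilon\downarrow0}K_\cA(\epsilon)\le K$.
\end{corollary}

\begin{proof}
Since $0<\sigma\le\epsilon_k$, the inequalities $E_k\le-u_k$ and $E_k\ge u_k$
are preserved when $E_k$ is multiplied by $\epsilon_k/\sigma$. The first claim
now follows from~\eqref{eq:alt}. For the second, take
$I(\epsilon)=\{0,\dots,L\}$, apply the first claim with $K'>K$, maximize over
$u$ and let $K'\downarrow K$.
\end{proof}

\begin{remark}
The construction gives $|\bE[X-X_{L_k}]|\le\epsilon_{k+1}=o(\epsilon_k)$. The
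corollary therefore also holds when the error is centered at $\bE[X]$.
\end{remark}

\begin{remark}
The discrepancy is not confined to the center of the distribution. For
$\sigma=\epsilon$ and any fixed $y$, take $s=1$, $u=\phi(y)/K$ and
$a_\pm=\Phi(\pm y-u)+a$, with $a$ determined by $a_++a_-=e^{-Ku^2}$. Then
\eqref{eq:alt} shows that a one-sided probability near $y$ exceeds its normal
value by at least $a-o(1)$, where $a=\phi(y)^2/(2K)+\cO(K^{-2})$.
\end{remark}

\subsection{Linear estimators}

Let $Z$ be standard normal, and let $Z'$ be independent of $Z$ and centered.
Taylor's formula and $\sup|\phi'|=\phi(1)$ give, for $a>0$,
\begin{equation}\label{eq:smooth}
\sup_y\bigl|\bP(aZ+Z'\le y)-\Phi(y/a)\bigr|\le\frac{\phi(1)\Var(Z')}{2a^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Corollary~\ref{cor:lower} gives $d(K)\ge\delta(K)$. For the upper bound, add an
independent term $\epsilon Z$ to the estimator with
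allocation~\eqref{eq:alloc}, and take $\sigma=\epsilon$. The overhead tends to
$K$. By~\eqref{eq:smooth}, the defect is at most
$\phi(1)/(2K)=1/(\sqrt{8\pi e}\,K)$.

To bound $\delta(K)$ from below, take $u=\phi(0)/K$ and put
$z=Ku^2=1/(2\pi K)$. Then
\[
\tfrac12e^{-z}\ge\frac12-\frac z2+\frac{z^2}4-\frac{z^3}{12},\qquad
\Phi(-u)\le\frac12-z+\frac{z^2}{6K}.
\]
Since $K\ge1$ and $z\le1$, the difference is at least $z/2$.
\end{proof}

For a linear estimator with variance
$\sigma^2=\sum_{\ell\le L}V_\ell/M_\ell$, define
\[
r_j(\epsilon)=\sigma^{-2}\sum_{j<\ell\le L}\frac{V_\ell}{M_\ell},\qquad
\rho=\lim_{j\to\infty}\limsup_{\epsilon\downarrow0}r_j(\epsilon).
\]
Thus $\rho$ is the share of the variance that escapes to arbitrarily fine
levels. The proofs of the unconditional CLTs in~\cite{HK} use, in effect, that
$\rho=0$. This condition is also necessary.

\begin{theorem}\label{thm:linear}
A linear MLMC estimator with standard deviation $\sigma\le\epsilon$ satisfies
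\[
\Phi\bigl((1-\rho)^{-1/2}\bigr)-\Phi(1)\le\cD(\cA,\sigma)
\le\frac{\phi(1)\,\rho}{1-\rho},
\]
where $1/0=\infty$. In particular, it satisfies the CLT for every hierarchy if
and only if $\rho=0$.
\end{theorem}

\begin{proof}
Write the normalized error as $\sqrt{1-r_j}\,Z_j+Z_j'$. Here $Z_j$ is the
standardized contribution of the levels $\ell\le j$, and $Z'_j$ is independent
of it, centered and of variance $r_j$. Since $M_\ell\ge V_\ell/\epsilon^2$, the
classical CLT applies on every fixed level with $V_\ell>0$. Hence
$\dist(Z_j)\to0$ for fixed $j$. Apply~\eqref{eq:smooth} with $a^2=1-r_j$, once
to $Z_j'$ and once to a normal variable of variance $r_j$. The normalized error
is then within $\dist(Z_j)+\phi(1)r_j/(1-r_j)$ of the standard normal law. This
gives the upper bound.

For the lower bound we construct independent centered differences, starting
with $j_1=0$ and $\Delta_0X=\sqrt{V_0}\,\xi_0$. Given the levels up to $j_k$,
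choose $\epsilon_k\le1/k$ such that $L_k=L(\epsilon_k)>j_k$,
$r_{j_k}(\epsilon_k)\ge\rho-1/k$ and $\dist(Z_{j_k})\le1/k$. Put
$p=1/(k\sum_\ell M_\ell(\epsilon_k))$. For $j_k<\ell\le L_k$, let $\DlX$ equal
$\pm\sqrt{V_\ell/p}$ with probability $p/2$ each, and zero otherwise. Set
$j_{k+1}=L_k$. At tolerance $\epsilon_k$ we have $Z'_{j_k}=0$ with probability
at least $1-1/k$. The normalized error is therefore at most $1$ with probability
at least $\Phi((1-r_{j_k})^{-1/2})-2/k$. Let $k\to\infty$.
\end{proof}

\begin{remark}
By the Cauchy--Schwarz inequality, $(S_L-S_j)^2\le r_jK_\cA(\epsilon)S_L^2$. If
$S_\ell\to\infty$, overhead $K$ thus forces $\rho\ge1/K$. Linear estimators
scaled by their standard deviation therefore have defect at least
$(1-o(1))/(\sqrt{8\pi e}\,K)$ as $K\to\infty$, and they do not attain $d(K)$ for
large $K$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
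(i) Necessity follows from Corollary~\ref{cor:lower}, since $\delta(K)>0$. If
$\bar K(\epsilon)\to\infty$, take $M_0=\lceil2V_0/\epsilon^2\rceil$, and
use~\eqref{eq:alloc} with $K=\bar K(\epsilon)/2$ for $\ell\ge1$. The overhead is
at most $\bar K/2+o(1)$. The variance of level zero is at most $\epsilon^2/2$
and asymptotic to it. The other levels contribute at most $2\epsilon^2/\bar K$.
Hence $\sigma\le\epsilon$ for small $\epsilon$ and $\rho=0$, so
Theorem~\ref{thm:linear} applies.

(ii) Let $K>\liminf K_\cA(\epsilon)$, and suppose that $\mu$ is a common limit
law. Fix $y\in\bR$ and $u\in(0,1/2]$. If $\mu((y-u,y+u))>1-e^{-Ku^2}$, we can
apply Lemma~\ref{lem:hide} with $s=1$, $a_+>\mu((-\infty,y-u])$ and
$a_->\mu([y+u,\infty))$. Then~\eqref{eq:alt} contradicts the portmanteau
theorem. So every open interval of length $2u$ has mass at most $Ku^2$. A
bounded interval is covered by $\cO(1/u)$ such intervals. Letting $u\downarrow0$
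gives $\mu=0$, a contradiction.
\end{proof}

\subsection{The kurtosis criterion}

\begin{proof}[Proof of Theorem~\ref{thm:kurt}]
The overhead of $\cA_{ML}$ tends to one, so (a) implies (b).

Assume (c). We verify Lindeberg's condition as in~\cite{HK}. From
$1/(M+1)\ge1/M-1/M^2$ we obtain
\[
1\ge\epsilon^{-2}\Var(\cA_{ML})\ge1-\epsilon^2S_L^{-2}\sum_{\ell\le L}C_\ell\to1.
\]
Let $H\in\cH_R$, $D_\ell=\DlX-\bE[\DlX]$ and $a>0$. By the fourth moment bound
and~\eqref{eq:alloc}, there is a constant $C$ such that
\[
\sum_{\ell\le L}\frac{\bE[D_\ell^2;\,|D_\ell|>a\epsilon M_\ell]}{\epsilon^2M_\ell}
\le\sum_{\ell\le L}\frac{\sqrt{V_\ell C_\ell}}{S_L}
\min\Bigl(1,\frac{C\epsilon^2R_\ell C_\ell}{a^2S_L^2}\Bigr).
\]
The right side tends to zero, which proves (a).

Now suppose that (c) fails. Then the sum in (c) is at least $2s_0>0$ along a
sequence $\mathcal E$ tending to zero. Along this sequence the levels in
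\[
I(\epsilon)=\{\ell\le L:\ \epsilon^2R_\ell C_\ell\ge s_0S_L^2\}
\]
have total weight at least $s_0$. Passing to a subsequence, we may assume that
their weight tends to some $s>0$. Given an algorithm with overhead eventually at
most $K$, choose $u>0$ so small that $\frac12e^{-Ku^2}>\Phi(-su)$.
Corollary~\ref{cor:lower} provides a hierarchy $H$ on which the CLT fails for
every scale.

It remains to show that $H\in\cH_R$. Outside the blocks the fourth central moment
is $V_\ell^2$. For $\ell\in J_k$, formula~\eqref{eq:block} gives
\[
\bE[(\DlX)^2]=V_\ell(1+\kappa_kC_\ell),\qquad
(\DlX)^2\le2\,\bE[(\DlX)^2]/p_\ell.
\]
The numbers $\kappa_kC_\ell$ are bounded by Assumption~\ref{ass:div}. The fourth
central moment is therefore $\cO(V_\ell^2/(\kappa_kC_\ell))$. Since
$\kappa_kC_\ell\ge u^2s_0/R_\ell$ on $J_k$, we have $H\in\cH_R$, and (b) fails.
\end{proof}

\subsection{Optimality of the clipped MLMC estimator}\label{sec:clipproof}

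Theorem~\ref{thm:clipped} rests on the following inequality, which has no
remainder term.

\begin{theorem}\label{thm:poisson}
There is an absolute constant $K_0$ such that the following holds for
$K\ge K_0$. Let the points in Definition~\ref{def:T} form a Poisson process with
finite intensity measure $\nu$, where $\int x^2\,d\nu\le1/K$. Then, with
$\theta=\int x\,d\nu$,
\[
\dist(T_K-\theta)\le\delta(K).
\]
\end{theorem}

The proof has two stages. A first order expansion in $1/K$ shows that a
violation can occur only near one particular intensity. Near that intensity we
keep the main term exact, and every error is proportional to the part of the
second moment that is placed elsewhere or left unused.

In this subsection the constants in $\cO(\cdot)$ are absolute, $K$ is large, and
\[
v=1/K=\eta^6,\qquad w_0=\phi(0),\qquad c_*=w_0^2/2=1/(4\pi).
\]

\begin{lemma}\label{lem:h}
The function $h(t)=\dfrac{t\phi(t)}{2\pi}+\dfrac{\phi(t)^2}{4\Phi(t)}$ tends to
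zero at $\pm\infty$, and $h(t)<h(0)=c_*$ for $t\ne0$.
\end{lemma}

\begin{proof}
The limits follow from Mills' ratio. Since $|t\phi(t)|<1/4$, the inequality
$h(t)<c_*$ is equivalent to
\[
\psi(t):=\Phi(t)-\frac{\pi\phi(t)^2}{1-2t\phi(t)}>0.
\]
We have $\psi(-\infty)=\psi(0)=0$ and $\psi'=\phi N/(1-2t\phi)^2$, where
\[
N(t)=1-e^{-t^2}+(2\pi-4)\,t\phi(t)\bigl(1-t\phi(t)\bigr).
\]
For $t>0$ we have $N(t)>0$, and so $\psi(t)>0$. For $z>0$,
\[
\frac{N(-z)}{z\phi(z)}
=\frac{2\sqrt{2\pi}\,\sinh(z^2/2)}z-(2\pi-4)\bigl(1+z\phi(z)\bigr).
\]
The right side is negative near zero. By the power series of $\sinh$, its
derivative is at least $\sqrt{2\pi}-(2\pi-4)w_0=4w_0>0$. Hence, on
$(-\infty,0)$, the function $\psi$ first increases strictly and then decreases
strictly. It is therefore positive there too.
\end{proof}

\begin{lemma}\label{lem:local}
We have $\lambda=1+v/(2\pi)+\cO(v^2)$ and $\delta(K)=c_*v+\cO(v^2)$. Moreover,
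there is a fixed neighborhood $\mathcal U$ of $(0,w_0)$ such that, for all large
$K$,
\begin{equation}\label{eq:local}
e^{-vw^2}F(t)-\Phi(t-vw)\le\delta(K),\qquad (t,w)\in\mathcal U.
\end{equation}
\end{lemma}

\begin{proof}
Since $\delta(K)>0$ and $\Phi(-u)\ge\frac12-w_0u$, we have
\[
0<1-e^{-Ku_K^2}<2w_0u_K<\tfrac12.
\]
Hence $Ku_K^2<1$, then $Ku_K^2/2<2w_0u_K$, and so $u_K=\cO(v)$. For large $K$ the
maximizer is thus interior, which gives $Ku_Ke^{-Ku_K^2}=\phi(u_K)$. In terms of
$w_K=Ku_K$ this reads $w_K=w_0\lambda$. Since $\lambda=1+\cO(v)$, we get
$w_K=w_0+\cO(v)$. Substituting $u_K=vw_K$ in the definitions of $\lambda$ and
$\delta(K)$ gives both expansions.

Write the left side of~\eqref{eq:local} as $v\Psi_v(t,w)$, so that
\[
\Psi_v(t,w)=\frac{e^{-vw^2}-1}v\,\Phi(\lambda t)
+\frac{\Phi(\lambda t)-\Phi(t)}v+\frac{\Phi(t)-\Phi(t-vw)}v.
\]
As $v\to0$, this converges in $C^2$ on compact sets to
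\[
\Psi_0(t,w)=-w^2\Phi(t)+w_0^2\,t\phi(t)+w\phi(t).
\]
The Hessian of $\Psi_0$ at $(0,w_0)$ is
\[
-\begin{pmatrix}w_0^2&2w_0^2\\2w_0^2&1\end{pmatrix},
\]
which is negative definite because $4w_0^2=2/\pi<1$. Hence $\Psi_v$ is concave on
a fixed disc $\mathcal U$ around $(0,w_0)$ for all small $v$. The point $(0,w_K)$
lies in $\mathcal U$ for small $v$. There $\partial_w\Psi_v=0$ by the choice of
$u_K$, and
\[
v\,\partial_t\Psi_v=e^{-Ku_K^2}\lambda w_0-\phi(u_K)=0
\]
by the choice of $\lambda$. So this point maximizes $\Psi_v$ on $\mathcal U$, and
$v\Psi_v(0,w_K)=\delta(K)$.
\end{proof}

For a Borel set $A$, write $\Lambda_A=\nu(A)$ and $\theta_A=\int_Ax\,d\nu$. Put
$\bar Y=Y-\bE[Y]$.

\begin{lemma}\label{lem:master}
Let $\nu$ be as in Theorem~\ref{thm:poisson}. For $y\in\bR$ put
$t=y+\int_{|x|>\eta}x\,d\nu$. Let $B=\emptyset$ or $B=[2,3]$, and set
\[
G=\{|x|>\eta\}\setminus B,\qquad b=v-\int_Bx^2\,d\nu.
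\]
Then
\begin{equation}\label{eq:master}
\begin{split}
\bP(T_K-\theta\le y)-\Phi(y)\le{}&e^{-\Lambda_B}F(t)-\Phi(t-\theta_B)
+\int_G\bigl(xf(t)-F(t)\bigr)_+\,\nu(dx)\\
&+\int_B\bE[F_x(t-\bar Y)]\,\nu(dx)+\cO(\eta b).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=\Lambda_B+\Lambda_G$ and $v_0=\int_{|x|\le\eta}x^2\,d\nu$. We have
$v_0+\int_Gx^2\,d\nu\le b\le v$, and
\begin{equation}\label{eq:sizes}
\Lambda_B,\theta_B\le v,\qquad \Lambda_G\le b/\eta^2,\qquad
|\theta_G|\le b/\eta,\qquad \Lambda\le\eta^4.
\end{equation}
Let $g(z)=(1-e^{-z})/z$, with $g(0)=1$. On $[0,\infty)$ we have $0<g\le1$ and
$|g'|\le1/2$. The large points are independent of $(Y,Q)$. Given that one exists,
the chosen point has the law of $\nu$ restricted to $B\cup G$ and normalized.
Therefore
\begin{equation}\label{eq:exact}
\begin{split}
\bP(T_K-\theta\le y)={}&e^{-\Lambda}\,\bE\bigl[F\bigl((1+Q/2)(t-\bar Y)\bigr)\bigr]\\
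&+g(\Lambda)\int_{B\cup G}\bE[F_x(t-\bar Y)]\,\nu(dx).
\end{split}
\end{equation}

\emph{The small points.}
The functions $F'''(z)$, $(zf(z))'$ and $z^2F''(z)$ are bounded, and
$F''(t)=-\lambda^2tf(t)$. Expanding first in $q\ge0$ and then in $z$ gives,
uniformly in $t$,
\[
F\bigl((1+q/2)(t-z)\bigr)=F(t)-zf(t)+\tfrac12(q-\lambda^2z^2)\,tf(t)
+\cO(|z|^3+q|z|+q^2).
\]
The moment formulas for Poisson sums give $\bE[\bar Y^2]=\bE[Q]=v_0$ and
\[
\bE[\bar Y^4]\le\eta^2v_0+3v_0^2\le4\eta^2v_0,\qquad
\bE[Q^2]\le\eta^2v_0+v_0^2\le2\eta^2v_0.
\]
By the Cauchy--Schwarz inequality, $\bE|\bar Y|^3$ and $\bE[Q|\bar Y|]$ are
$\cO(\eta v_0)$. As $\lambda^2=1+\cO(v)$, the first expectation
in~\eqref{eq:exact} equals $F(t)+\cO(\eta b)$.

\emph{The points in $G$.}
For $|x|>\eta$, the function $F_x$ is Lipschitz with constant
$\cO(1+|x|)=\cO(x^2/\eta^2)$. Also $\bE|\bar Y|\le\sqrt v=\eta^3$. Using
$F_x\le(F-xf)_+$, we obtain
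\[
\bE[F_x(t-\bar Y)]\le F(t)-xf(t)+\bigl(xf(t)-F(t)\bigr)_++\cO(\eta x^2).
\]

\emph{Collecting terms.}
It follows that~\eqref{eq:exact} is at most the sum of the two integrals
in~\eqref{eq:master} and
\[
\bigl(e^{-\Lambda}+g(\Lambda)\Lambda_G\bigr)F(t)-g(\Lambda)\theta_Gf(t)+\cO(\eta b).
\]
Now $y=t-\theta_B-\theta_G$ and $\sup_t|f(t)-\phi(t-\theta_B)|=\cO(v)$. We thus
have
\begin{align*}
e^{-\Lambda}+g(\Lambda)\Lambda_G&=1-g(\Lambda)\Lambda_B
=e^{-\Lambda_B}+\cO(\Lambda_B\Lambda_G),\\
g(\Lambda)\theta_G&=\theta_G+\cO(\Lambda|\theta_G|),\\
\Phi(y)&=\Phi(t-\theta_B)-\theta_Gf(t)+\cO(v|\theta_G|+\theta_G^2).
\end{align*}
By~\eqref{eq:sizes}, all three remainders are $\cO(\eta b)$. The terms
$\theta_Gf(t)$ cancel when $\Phi(y)$ is subtracted, which
proves~\eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Reflecting the points reflects the law of $T_K$. It is therefore enough to prove
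$\bP(T_K-\theta\le y)-\Phi(y)\le\delta(K)$ for all $\nu$ and $y$. Suppose that
this fails along a sequence of triples $(K,\nu,y)$ with $K\to\infty$. All limits
below are taken along this sequence, and $t$ is as in Lemma~\ref{lem:master}.

\emph{Step 1: locating the violation.}
The measure $\tilde\nu(dx)=v^{-1}x^2\nu(dx)$ has mass at most one. Put
$e(x)=(xf(t)-F(t))_+/x^2$, with $e(0)=0$. Apply~\eqref{eq:master} with
$B=\emptyset$ and divide by $v$. The expansions in Lemma~\ref{lem:local} give
\begin{equation}\label{eq:first}
c_*\le\frac{t\phi(t)}{2\pi}+\int e\,d\tilde\nu+o(1).
\end{equation}
Maximizing over $x$ shows that
\[
e(x)\le\frac{f(t)^2}{4F(t)}=\frac{\phi(t)^2}{4\Phi(t)}+o(1),
\]
uniformly in $t$. Hence $h(t)\ge c_*-o(1)$, and Lemma~\ref{lem:h} forces
$t\to0$.

Consequently $F(t)\to1/2$ and $f(t)\to w_0$. The function $e$ eventually vanishes
on $(-\infty,1]$, and it converges uniformly to
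\[
e_0(x)=\frac{(w_0x-1/2)_+}{x^2}.
\]
The function $e_0$ tends to zero at infinity. It attains its maximum $c_*$ only at
$x=1/w_0=\sqrt{2\pi}\in(2,3)$. By~\eqref{eq:first}, the $\tilde\nu$-mass of every
neighborhood of this point tends to one. With $B=[2,3]$ from now on, we conclude
that
\[
w:=\theta_B/v=\int_Bx^{-1}\,d\tilde\nu\to w_0,\qquad b/v\to0.
\]

\emph{Step 2: the exact comparison.}
We bound the terms of~\eqref{eq:master} for this $B$. Let
$c_1=\sup_{x\notin B}e_0(x)$, so that $c_1<c_*$. The integral over $G$ is at most
$(c_1+o(1))b$.

Since $1/2-2w_0<0$, there is a fixed $a>0$ such that $F_x(2a)=0$ for all
$x\ge2$ and all large $K$. Once $|t|\le a$, Chebyshev's inequality gives
\[
\bE[F_x(t-\bar Y)]\le\bP(|\bar Y|>a)\le b/a^2,\qquad x\in B.
\]
The integral over $B$ is thus $\cO(vb)$.

Finally, the Cauchy--Schwarz inequality gives $\theta_B^2\le\Lambda_B(v-b)$, so
that $\Lambda_B\ge w^2(v+b)$. Since $w^2F(t)\to c_*$,
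\[
e^{-\Lambda_B}F(t)\le e^{-vw^2}F(t)\,e^{-bw^2}=e^{-vw^2}F(t)-(c_*+o(1))\,b.
\]
Inserting these three bounds in~\eqref{eq:master} yields
\[
\bP(T_K-\theta\le y)-\Phi(y)\le e^{-vw^2}F(t)-\Phi(t-vw)-\bigl(c_*-c_1-o(1)\bigr)b.
\]
Here $b\ge0$, and eventually $(t,w)\in\mathcal U$. By~\eqref{eq:local}, the right
side is eventually at most $\delta(K)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:clipped} and~\ref{thm:main}(ii)]
The expected cost of $\cA_K^*$ is
\[
(1+n^{-1/2})K\epsilon^{-2}S_L^2+n\sum_{\ell\le L}C_\ell,
\]
so its overhead tends to $K$. A level with $V_\ell=0$ has
$\hat m_\ell=\bE[\DlX]$ and contributes no points. Conditionally on the pilot
samples, the pooled points form a Poisson process whose intensity $\nu$ is finite
and satisfies
\[
\int x\,d\nu=\frac{\bE[X_L]-\sum_\ell\hat m_\ell}\epsilon,\qquad
\int x^2\,d\nu=\frac{1+U}{(1+n^{-1/2})K},
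\]
where
\[
U=\sum_{\ell\le L,\ V_\ell>0}\frac{\sqrt{V_\ell C_\ell}}{S_L}\,
\frac{(\hat m_\ell-\bE[\DlX])^2}{V_\ell}.
\]
Since $\bE[U]=1/n$, Markov's inequality gives $\int x^2\,d\nu\le1/K$ outside an
event of probability at most $n^{-1/2}$. Moreover,
$(\cA_K^*-\bE[X_L])/\epsilon=T_K-\int x\,d\nu$. Applying
Theorem~\ref{thm:poisson} conditionally proves Theorem~\ref{thm:clipped}.

It follows that $\cD(\cA^*_K,\epsilon)\le\delta(K)$ for $K\ge K_0$. Together with
Corollary~\ref{cor:lower} and the expansion of $\delta(K)$ in
Lemma~\ref{lem:local}, this proves Theorem~\ref{thm:main}(ii).
\end{proof}

\end{document}
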